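# Optimal Complexity of Finding Second-Order Stationary Points with Stochastic Third Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(\epsilon,\gamma)$-second-order stationary point has gradient norm at most $\epsilon$ and no Hessian eigenvalue below $-\gamma$. Finding one from stochastic gradients and Hessians takes $\Omega(\epsilon^{-3}+\gamma^{-5})$ queries, and Arjevani et al. (2020) left open how much stochastic derivatives of order $p\ge3$ can help. We determine the complexity for $p=3$ up to a constant factor. For dimensions $d$ between a polynomial in $1/(\epsilon\gamma)$ and $\exp(\gamma^{-1/12})$, it is

$$\Theta\left(\frac1{\epsilon^3}+\frac{\log d}{\epsilon\gamma^2}+\frac{\log d\,\log^2(1/\gamma)}{\gamma^3}\right).$$

The algorithm needs only bounded variance and uses each sample at a single point. The lower bound holds for all randomized algorithms. For $p\ge4$ our bounds match up to the factor $\log^2(1/\gamma)$, so derivatives beyond the third give no polynomial improvement.

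## 1 Introduction

Non-convex learning problems are usually solved by local search on noisy derivatives. A small gradient does not rule out a saddle point, so a standard target is an approximate second-order stationary point (SOSP), where the Hessian is also nearly positive semidefinite. In problems such as tensor decomposition, these points are close to global minima (Ge et al., 2015).

For the gradient condition alone, the value of higher derivatives is understood. Stochastic gradients give complexity $\Theta(\epsilon^{-4})$ (Arjevani et al., 2023). Stochastic Hessians reduce this to $\Theta(\epsilon^{-3})$, and further derivatives do not help (Arjevani et al., 2020).

For the curvature condition, Arjevani et al. (2020) proved a lower bound of order $\gamma^{-5}$ for oracles of order $p=2$, but only $\gamma^{-3}$ for $p\ge3$. They left open whether higher derivatives give a faster algorithm. This paper answers that question in their oracle model.

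**Related Works:**

**1. Stochastic Methods for SOSPs:** Fang et al. (2018) obtain $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ by evaluating each sample gradient at several points. Arjevani et al. (2020) obtain this rate with single-point Hessian queries and almost surely bounded noise. Third-order smoothness permits longer curvature steps and improves $\gamma^{-5}$ to $\gamma^{-4}$ (Yu et al., 2018; Zhou et al., 2018a). Like these last two works, we give curvature steps a random sign.

**2. Tracking Derivatives:** The closest recent work is Chen et al. (2026). They track derivatives and characterize the total number of gradient and Hessian evaluations when samples are individually smooth and can be reused at several points. Our oracle provides neither property. They also report recent work that removes the mixed term above and obtains $\tilde O(\epsilon^{-3}+\gamma^{-5})$ with fresh samples. Variance-reduced Hessians and Hessian-corrected gradients appear earlier in Zhou et al. (2018b).

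**3. Multiscale Estimators:** We use the binary-tree schedule of Dwork et al. (2010). Related variance reduction schemes appear in Zhou et al. (2018a) and Asi et al. (2021). Sampling the next derivative at a random point of a segment follows Shen et al. (2019). Batch sizes proportional to squared distance follow Arjevani et al. (2020).

**4. Lower Bounds:** We build on the chain constructions of Carmon et al. (2020) and the rarely informative oracles of Arjevani et al. (2020, 2023). The SOSP lower bounds of Arjevani et al. (2020) are proved for zero-respecting algorithms and contain no logarithmic factors.

**Main Contributions:** We study the following question.

*How many queries does it take to find an SOSP when noisy derivatives beyond the Hessian are available?*

1. We give an algorithm with complexity $\tilde O(\epsilon^{-3}+\gamma^{-3})$ that uses derivatives of order at most three. This settles the polynomial rate for every $p\ge3$.
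2. For $p=3$ we match all three terms of its complexity, including the logarithms, by lower bounds for arbitrary randomized algorithms. When the noise levels satisfy $\sigma_2^2\le\sigma_1\sigma_3$, the dependence on them and on the initial gap also matches.
3. In particular, the factor $\log^2(1/\gamma)$ caused by the binary tree is unavoidable for $p=3$. We prove this with a chain in which each link is switched on gradually, over logarithmically many length scales.

## 2 Problem Setup

Let $F:\mathbb R^d\to\mathbb R$, with $d\ge2$. A point $x$ is an $(\epsilon,\gamma)$-SOSP if

$$\|\nabla F(x)\|\le\epsilon\qquad\text{and}\qquad \nu(x):=\max\{0,-\lambda_{\min}(\nabla^2F(x))\}\le\gamma .$$

For a symmetric tensor $A$, let $\|A\|=\sup_{\|u\|=1}|A[u,\dots,u]|$. By Banach's theorem the supremum is unchanged if the unit vectors may differ. Hence contracting one index gives $\|A[u]\|\le\|A\|\|u\|$.

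Fix $p\ge3$. A query at $x$ returns random symmetric tensors $\hat\nabla^0(x),\dots,\hat\nabla^p(x)$, which estimate $F(x),\dots,\nabla^pF(x)$. Every query uses fresh randomness. An algorithm is any randomized rule that chooses its queries and its output from earlier responses.

Let $N_p(\epsilon,\gamma,d)$ be the least query budget with which some algorithm returns an $(\epsilon,\gamma)$-SOSP with probability at least $2/3$, for every function and oracle satisfying the assumptions of Section 4. These assumptions specify an initial gap $\Delta$, Lipschitz constants $L_q$ and noise levels $\sigma_q$.

## 3 Proposed Algorithm

Algorithm 1 estimates $\nabla^qF$ to accuracy $\eta$ along adaptively chosen points $z_0,z_1,\dots$, for $q\in\{1,2\}$. Its parameters $\alpha$ and $\beta$ describe the drift and the variance of one move. Let $\kappa_1=1$ and $\kappa_2=2e\lceil\ln d\rceil$.

> **Algorithm 1: Track$(q,\eta,\alpha,\beta)$**
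>
> Let $\ell=\sigma_q/\sigma_{q+1}$. Let $J\ge0$ be the least integer with $2^J\max\{\alpha/\ell,\beta/\ell^2\}\ge1$. For $0\le j<J$, put $\pi_j=\frac1{4J}+\frac1{10}2^{(j-J)/2}$. On receiving $z_t$, return $Y_t$ as follows.
>
> 1. If $2^J$ divides $t$, let $Y_t$ be the average of $\lceil2\kappa_q\sigma_q^2/\eta^2\rceil$ samples of $\hat\nabla^q(z_t)$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Put $t'=t-2^j$, $u=z_t-z_{t'}$ and $m=\lceil2\kappa_q\sigma_{q+1}^2\|u\|^2/(\pi_j\eta^2)\rceil$. Draw independent $\theta_i$ uniformly from $[\frac{i-1}m,\frac im]$ and set
> $$Y_t=Y_{t'}+\frac1m\sum_{i=1}^m\hat\nabla^{q+1}(z_{t'}+\theta_iu)[u].$$
> If $u=0$, set $Y_t=Y_{t'}$.

The main algorithm tracks the Hessian at every iterate and the gradient at every $K$-th iterate. In between, it updates the gradient from the Hessian estimate and one sample of the third derivative. Its parameters are

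$$h=\min\Big\{\frac{\epsilon^2}{L_1},\frac{\gamma^3}{\sigma_3^2}\Big\},\quad a=\frac h\epsilon,\quad s=\sqrt{\frac h\gamma},\quad K=\Big\lceil\frac{\epsilon^2}{\gamma h}\Big\rceil,\quad T=\Big\lceil\frac\Delta h\Big\rceil .$$

Throughout, $0/0=0$.

> **Algorithm 2: Descent with Tracked Curvature**
>
> Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. Pass $x_t$ to Track$(2,\gamma,a,s^2)$ and call the result $H_t$.
> 2. If $K$ divides $t$, pass $x_t$ to Track$(1,\epsilon,Ka,Ks^2)$ and call the result $g_t$.
> 3. Otherwise, put $u=x_t-x_{t-1}$, draw $\theta\in[0,1]$ with density $2(1-\theta)$, and set
> $$g_t=g_{t-1}+H_{t-1}u+\tfrac12\hat\nabla^3(x_{t-1}+\theta u)[u,u].$$
> 4. Choose $v_t\in\arg\min_{\|v\|\le1}v^\top H_tv$.
> 5. Set $x_{t+1}=x_t-ag_t/\|g_t\|$ with probability $1/2$, and $x_{t+1}=x_t\pm sv_t$ with probability $1/4$ each.
>
> Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

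## 4 Assumptions and Main Result

**Assumption 4.1.** $F(0)-\inf F\le\Delta$, and $\nabla^qF$ is $L_q$-Lipschitz for $1\le q\le p$.

**Assumption 4.2.** For all $x$ and $0\le q\le p$, we have $\mathbb E\hat\nabla^q(x)=\nabla^qF(x)$ and $\mathbb E\|\hat\nabla^q(x)-\nabla^qF(x)\|^2\le\sigma_q^2$.

**Comments on Assumptions 4.1–4.2:** This is the model of Arjevani et al. (2020), with an added variance bound on function values. Our algorithm does not use function values, so the addition only strengthens the lower bounds.

All parameters $\Delta,L_q,\sigma_q$ are positive. We always take $\epsilon,\gamma\le c_0$, where $c_0$ depends on these parameters and on $p$, but not on $d$. The letter $C$ denotes constants that depend only on $p$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. For every $p\ge3$ and $d\ge2$, we have $N_p(\epsilon,\gamma,d)\le CU$, where*

$$U=\frac{\Delta\sigma_1\sigma_2}{\epsilon^3}+\frac{\Delta\sigma_2\sigma_3\ln d}{\epsilon\gamma^2}+\frac{\Delta\sigma_3^2\ln d\,\ln^2(1/\gamma)}{\gamma^3}.$$

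For the lower bound, define

$$\ell_1=\max_{2\le q\le p}(\sigma_1/\sigma_q)^{1/(q-1)},\qquad \ell_2=\max_{3\le q\le p}(\sigma_2/\sigma_q)^{1/(q-2)}.$$

**Theorem 4.4.** *There is a constant $C$ such that, whenever $(\epsilon\gamma)^{-C}\le d\le\exp(\gamma^{-1/(4p)})$,*

$$N_p(\epsilon,\gamma,d)\ge\frac\Delta C\left(\frac{\sigma_1^2}{\ell_1\epsilon^3}+\frac{\sigma_2^2\ln d}{\ell_2\,\epsilon\gamma^2}+\frac{\sigma_2^2\ln d}{\ell_2^2\,\gamma^3}\,\mathcal L_p\right),$$

*where $\mathcal L_3=\ln^2(1/\gamma)$ and $\mathcal L_p=1$ for $p\ge4$.*

**Remark 4.5.** For $p=3$ the two theorems give the rate in the abstract. In this case $\ell_2=\sigma_2/\sigma_3$. If $\sigma_2^2\le\sigma_1\sigma_3$, then also $\ell_1=\sigma_1/\sigma_2$, and $N_3=\Theta(U)$ with absolute constants.

**Remark 4.6.** The middle term is at most $(\epsilon^{-3}+\gamma^{-3})\ln d$ in order, so it does not affect the polynomial rate. It cannot be dropped, since it dominates when $\ln^2(1/\gamma)\ll\gamma/\epsilon\ll\sqrt{\ln d}$.

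## 5 Proof Outline for Theorems 4.3 and 4.4

**Key step:** The usual recursive estimator pays for the total length of the optimization path. Because our curvature steps have random signs, $k$ of them travel a distance of order $s\sqrt k$ only. Each level of the tree therefore pays for their total *squared* length, which is $O(\Delta/\gamma)$. There are $J$ levels, each allowed about a $1/J$ share of the variance, and this produces a factor $J^2$.

The lower bound forces the same cost. Negative curvature in a hidden direction builds up over $J$ length scales, by about $\gamma/J$ at each. We show that one query collects, in total, only as much information as a single scale carries.

**Detailed Outline:** Steps 1–3 prove Theorem 4.3 and Steps 4–6 prove Theorem 4.4. The lemmas are proved in Appendix A.

**1. Tracking one derivative:** Write $\log^+=\max\{0,\log_2\}$.

**Lemma 5.1.** *Suppose $\eta\le\sigma_{q+1}^2/(3L_{q+1})$. Then Algorithm 1 satisfies $\mathbb E\|Y_t-\nabla^qF(z_t)\|^2\le\eta^2$ for every $t$. If also $\mathbb E\|z_t-z_{t-k}\|^2\le2k^2\alpha^2+2k\beta$ for all $k\le t$, the expected number of queries for $z_0,\dots,z_n$ is at most*

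$$C(n+1)+\frac{C\kappa_q}{\eta^2}\Big(\sigma_q^2+n\alpha\,\sigma_q\sigma_{q+1}+n\beta\,\sigma_{q+1}^2(1+J^2)\Big),\qquad J\le1+\log^+\frac{\sigma_q^2}{\sigma_{q+1}^2\beta}.$$

**2. Bounding the errors and the cost of Algorithm 2:**

**Lemma 5.2.** *For every $t$, $\mathbb E\|H_t-\nabla^2F(x_t)\|^2\le\gamma^2$ and $\mathbb E\|g_t-\nabla F(x_t)\|\le6\epsilon$. The expected number of queries is at most $CU$.*

**3. Obtaining the upper bound:**

**Lemma 5.3.** *The output satisfies $\mathbb E\big[\|\nabla F(\hat x)\|/\epsilon+\nu(\hat x)/\gamma\big]\le32$.*

Run Algorithm 2 with accuracies $\epsilon/192$ and $\gamma/192$, and stop it if it would exceed six times the bound on its expected cost. By Markov's inequality, early stopping and an inaccurate output each have probability at most $1/6$. This proves Theorem 4.3.

**4. Constructing hard functions:** Fix a smooth even $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define $Q$ by $Q(0)=Q'(0)=0$ and $Q''(y)=\omega(y/2)$. Then $Q(y)=y^2/2$ for $|y|\le1$, and $1\le|Q'(y)|\le2$ for $|y|\ge1$. We use three instances.

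| Instance | Used when | $\delta$ | $\ell$ | $\lambda$ | $M$ |
|---|---|---|---|---|---|
| I | always | $\epsilon^{1/(4p)}$ | $\ell_1$ | not used | $1$ |
| II | $\epsilon\ge\gamma\delta$ | $\gamma^{1/(4p)}$ | $\ell_2$ | $\min\{\epsilon/\gamma,\ell\}$ | $1$ |
| III | $p=3$ | $\gamma^{1/12}$ | $\sqrt\delta$ | $\ell$ | $\lfloor\delta^{-1/2}\rfloor$ |

The link function $\phi$ and the number of links $n$ are

$$\text{I:}\quad\phi(y)=-4\epsilon y\,\omega\Big(\frac y{2\ell}\Big),\qquad n=\Big\lfloor\frac\Delta{8\epsilon\ell}\Big\rfloor;$$

$$\text{II, III:}\quad\phi(y)=-4\gamma\lambda^2Q\Big(\frac y\lambda\Big)\,\omega\Big(\frac y{2\ell}\Big),\qquad n=\Big\lfloor\frac\Delta{16\gamma\lambda\ell}\Big\rfloor .$$

On $[-\delta,\delta]$, the function $\phi$ equals a monomial $\bar\phi$. This is $-4\epsilon y$ in I and $-2\gamma y^2$ in II and III. Put $\phi_0(y)=\phi(y)\omega(y/\delta)$. For $y\in\mathbb R^n$, define

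$$m_k(y)=\sum_{\max\{1,k-M\}\le i<k}\omega(y_i/\ell)^2,\qquad \Gamma_k(y)=\omega\left(\frac{\ln(1+m_k(y))}{\ln(1+M)}\right),$$

$$G_k(y)=\phi(y_k)-(1-\Gamma_k(y))\,\phi_0(y_k),\qquad G=\sum_{k=1}^nG_k .$$

Thus $m_k$ is a smooth count of the unfinished links among the preceding $M$, and $G_k=\Gamma_k\bar\phi(y_k)$ when $|y_k|\le\delta/2$.

Take $n$ disjoint blocks of $D=\lfloor d/n\rfloor$ coordinates, and choose a hidden coordinate $j_k$ in block $k$. Let $R=D^{1/16}$, $\tau=D^{-1/8}$ and $\chi(x)=\omega(\|x\|/(2R))$. The hard function is

$$F(x)=\chi(x)\,G(x_{j_1},\dots,x_{j_n})+\tfrac12\epsilon\gamma\|x\|^2 .$$

Let $I(x)=\{i:|x_i|>\tau\}$ if $\|x\|\le2R$, and $I(x)=\emptyset$ otherwise. Then

$$|I(x)|\le4R^2/\tau^2=4D^{3/8}.\tag{1}$$

**Lemma 5.4.** *In each instance, $F$ satisfies Assumption 4.1, and every $(\epsilon,\gamma)$-SOSP $x$ has $j_n\in I(x)$.*

**5. Constructing the oracle:** For $0\le k_0\le n$, define

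$$F_{\rm vis}(x)=\chi(x)\sum_{k\le k_0}G_k(x_{j_1},\dots,x_{j_n})+\tfrac12\epsilon\gamma\|x\|^2,$$

$$w_k(x)=\chi(x)\,\Gamma_k(x_{j_1},\dots,x_{j_{k_0}},0,\dots,0)\quad(k>k_0),\qquad F_{\rm hid}(x)=\sum_{k>k_0}w_k(x)\,\bar\phi(x_{j_k}).$$

The functions $F_{\rm vis}$ and $w_k$ are determined by $j_1,\dots,j_{k_0}$. Also, $w_k\equiv0$ for $k>k_0+M$.

At a query $x$, the oracle takes $k_0=k(x):=\max(\{0\}\cup\{k:j_k\in I(x)\})$. Since $\tau<\delta/2$, we have $F=F_{\rm vis}+F_{\rm hid}$ near $x$. The oracle draws $\xi\sim\mathrm{Bernoulli}(\rho)$ and returns

$$\hat\nabla^q(x)=\nabla^qF_{\rm vis}(x)+S_q+\frac\xi\rho\big(\nabla^qF_{\rm hid}(x)-\mathbb ES_q\big).\tag{2}$$

In Instance I, every $S_q$ is zero and $\rho=C\epsilon^2/\sigma_1^2$ for a sufficiently large $C$.

In Instances II and III, $\rho=\tau$ and $S_0=S_1=0$. For $q\ge2$ and $k>k_0$, put

$$\mu_{k,q}=8\gamma\,q(q-1)\,\|\nabla^{q-2}w_k(x)\|/\sigma_q .$$

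Draw independent signs $\zeta_{q,i}\in\{\pm1\}$, with mean $\mu_{k,q}$ if $i=j_k$ for some $k>k_0$, and mean zero otherwise. Define the symmetric tensor $S_q$ by

$$S_q[u,\dots,u]=-\frac{\sigma_q}4\sum_{k>k_0}\frac{\nabla^{q-2}w_k(x)[u,\dots,u]}{\|\nabla^{q-2}w_k(x)\|}\sum_{i\in\text{block }k}\zeta_{q,i}\,u_i^2 .\tag{3}$$

**Lemma 5.5.** *(a) In Instances II and III, for every $x$ and $k_0$ there is a nonincreasing sequence $(b_k)_{k>k_0}$, determined by $x,k_0,j_1,\dots,j_{k_0}$, such that $\sum_q\mu_{k,q}^2\le b_k$ and $\sum_kb_k\le\Lambda\le1$. Here*

$$\Lambda=\frac{C\gamma^2}{\sigma_2^2}\ \text{ in II},\qquad \Lambda=\frac{C\gamma^2}{\sigma_3^2\,\ell^2\ln^2(1/\gamma)}\ \text{ in III}.$$

*(b) In each instance, the oracle (2) satisfies Assumption 4.2.*

**6. Obtaining the lower bound:**

**Lemma 5.6.** *Let the $j_k$ be independent and uniform in their blocks. Suppose an algorithm makes $N$ queries, where $N\le n/(10\rho)$ in Instance I and $N<n\ln D/(8\Lambda)$ in Instances II and III. Then its output $x$ has $j_n\in I(x)$ with probability at most $1/5$.*

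By Lemma 5.4 and averaging, such an algorithm succeeds with probability at most $1/5$ for some fixed choice of the $j_k$. Substituting $n$, $\rho$ and $\Lambda$, and using $\ln D\ge\frac12\ln d$, the three instances give lower bounds of order

$$\frac{\Delta\sigma_1^2}{\ell_1\epsilon^3},\qquad \Delta\sigma_2^2\ln d\,\max\Big\{\frac1{\ell_2\epsilon\gamma^2},\frac1{\ell_2^2\gamma^3}\Big\},\qquad\frac{\Delta\sigma_3^2\ln d\,\ln^2(1/\gamma)}{\gamma^3}.$$

Instance II is unavailable when $\epsilon<\gamma\delta$, where $\delta=\gamma^{1/(4p)}$. In that case $\ln d\le1/\delta$ gives $(\epsilon^{-1}\gamma^{-2}+\gamma^{-3})\ln d\le2\delta\epsilon^{-3}$, so the first bound already exceeds the second. Taking the largest bound proves Theorem 4.4.

## 6 Summary

We determined the complexity of finding second-order stationary points with a stochastic third-order oracle in high dimension, including its logarithmic factors. The polynomial dependence on the curvature tolerance improves from $\gamma^{-5}$ to $\gamma^{-3}$ at order three and does not improve afterwards. For $p\ge4$, we have not determined whether the factor $\log^2(1/\gamma)$ can be reduced.

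## A Proof Details

### A.1 Notations

For vectors, let $|\cdot|_*$ be the Euclidean norm. For symmetric matrices, let it be the Schatten norm of order $r=2\lceil\ln d\rceil$, so that $\|X\|^2\le|X|_*^2\le e\|X\|^2$.

For fixed $X$ and independent mean-zero $Z_1,\dots,Z_m$ of order $q\in\{1,2\}$, we have

$$\mathbb E\Big|X+\sum_iZ_i\Big|_*^2\le|X|_*^2+\kappa_q\sum_i\mathbb E\|Z_i\|^2.\tag{4}$$

For vectors this is an identity. For matrices, Ball et al. (1994) give

$$\tfrac12\big(|X+Z|_*^2+|X-Z|_*^2\big)\le|X|_*^2+(r-1)|Z|_*^2 .$$

Hence $t\mapsto|X+tZ|_*^2-(r-1)t^2|Z|_*^2$ is concave and lies below its tangent at $0$. The slope of that tangent is linear in $Z$, because $|\cdot|_*^2$ is differentiable. Taking expectations one summand at a time gives (4).

In the lower bound, $P$ denotes quantities bounded by $(\epsilon\gamma)^{-C}$, with $C$ independent of $d$. Examples are $n$, $1/\delta$, $1/\Lambda$, and the problem parameters and their reciprocals. We choose the exponent in Theorem 4.4 large enough that $D\ge\sqrt d$ and $D^{1/16}\ge P\ln D$ for each of the finitely many $P$ that occur. In particular, $R\ge\ell$ and $\tau<\delta/2$.

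### A.2 Proof of Lemma 5.1

*Error.* Let $e_t=Y_t-\nabla^qF(z_t)$. If $2^J$ divides $t$, then (4) gives $\mathbb E|e_t|_*^2\le\eta^2/2$.

Otherwise, condition on the history before the batch at time $t$, and assume $u\ne0$. The increment $Y_t-Y_{t'}$ has mean

$$\int_0^1\nabla^{q+1}F(z_{t'}+\theta u)[u]\,d\theta=\nabla^qF(z_t)-\nabla^qF(z_{t'}).$$

So $e_t-e_{t'}$ is a sum of $m$ independent centered terms $Z_i$. Each sampling interval has length $\|u\|/m$, which gives

$$(\mathbb E\|Z_i\|^2)^{1/2}\le\frac{\|u\|}m\Big(\sigma_{q+1}+\frac{L_{q+1}\|u\|}m\Big).$$

Since $\lceil x\rceil\ge\sqrt x$ for $x>0$, we have $m\ge\sigma_{q+1}\|u\|/\eta$. The parenthesis is therefore at most $\frac43\sigma_{q+1}$, and

$$\kappa_q\sum_i\mathbb E\|Z_i\|^2\le2\kappa_q\sigma_{q+1}^2\|u\|^2/m\le\pi_j\eta^2 .$$

By (4), $\mathbb E|e_t|_*^2\le\mathbb E|e_{t'}|_*^2+\pi_j\eta^2$. Repeating $t\mapsto t'$ reaches a multiple of $2^J$ and uses each level $j<J$ at most once. The error bound follows from $\sum_j\pi_j\le\frac14+\frac1{10(\sqrt2-1)}<\frac12$.

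*Cost.* Rounding up adds at most $n+1$ queries. The first rule is used at most $1+n2^{-J}\le1+n\alpha/\ell+n\beta/\ell^2$ times, and this contribution is within the stated bound.

If $J\ge1$, level $j$ of the second rule is used at most $n2^{-j}$ times. These uses cost in expectation at most

$$\frac{4\kappa_q\sigma_{q+1}^2n}{\eta^2}\sum_{j<J}\frac{2^j\alpha^2+\beta}{\pi_j}\le\frac{4\kappa_q\sigma_{q+1}^2n}{\eta^2}\big(25\cdot2^J\alpha^2+4J^2\beta\big).$$

Minimality of $J$ gives $2^J\alpha\le2\ell$ and $2^J\beta\le2\ell^2$. These imply the stated bounds on the cost and on $J$. ∎

### A.3 Proof of Lemma 5.2

For small $c_0$ we have $h\le\min\{\Delta,\epsilon^2/\gamma\}$. Therefore

$$a\le s\le\frac\gamma{\sigma_3},\qquad Ka\le\frac{2\epsilon}\gamma,\qquad\frac{\epsilon^2}{\gamma^2}\le Ks^2\le\frac{2\epsilon^2}{\gamma^2},\qquad Ta\le\frac{2\Delta}\epsilon,\qquad Ts^2\le\frac{2\Delta}\gamma.\tag{5}$$

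Write $x_{t+1}-x_t=d_t+s\,\iota_tv_t$. Here $\|d_t\|\le a$, and $\iota_t\in\{0,\pm1\}$ has mean zero given everything before Step 5. Orthogonality of martingale differences gives

$$\mathbb E\|x_t-x_{t-k}\|^2\le2k^2a^2+2ks^2 .$$

Thus Lemma 5.1 applies to both trackers. In particular, $E_t=H_t-\nabla^2F(x_t)$ satisfies $\mathbb E\|E_t\|^2\le\gamma^2$.

*Gradient error.* Taylor's formula states that

$$\nabla F(x+u)=\nabla F(x)+\nabla^2F(x)u+\int_0^1(1-\theta)\nabla^3F(x+\theta u)[u,u]\,d\theta .$$

The last term in Step 3 is a conditionally unbiased estimate of this integral. Let $Z_i$ be its error for the move from $x_i$ to $x_{i+1}$. Its root mean square is at most $\frac12s^2(\sigma_3+L_3s)\le\gamma s$. If $t_0$ is the last multiple of $K$ up to $t$, then

$$g_t-\nabla F(x_t)=g_{t_0}-\nabla F(x_{t_0})+\sum_{i=t_0}^{t-1}E_id_i+\sum_{i=t_0}^{t-1}s\,\iota_iE_iv_i+\sum_{i=t_0}^{t-1}Z_i .$$

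Each of the last two sums consists of martingale differences. By (5), the expected norm is at most

$$\epsilon+Ka\gamma+2\gamma s\sqrt K\le(3+2\sqrt2)\epsilon<6\epsilon .$$

*Cost.* Step 3 uses at most $T$ queries. For small $c_0$, each of $T$, $\sigma_1^2/\epsilon^2$ and $\kappa_2\sigma_2^2/\gamma^2$ is at most $CU$. By (5), the terms of Lemma 5.1 that contain $\alpha$ give the first two terms of $U$. It remains to bound the terms that contain $\beta$.

For the gradient tracker, put $u_1=\sigma_1\gamma/(\sigma_2\epsilon)$. Then $J\le1+2\log^+u_1$, and the term is at most

$$\frac{C\Delta\sigma_2^2(1+J^2)}{\gamma\epsilon^2}=\frac{C\Delta\sigma_1\sigma_2}{\epsilon^3}\cdot\frac{1+J^2}{u_1}.$$

If $u_1\ge1$, the last factor is bounded. If $u_1<1$, the expression is at most $C\Delta\sigma_2^4/(\sigma_1^2\gamma^3)$, which is at most $CU$ once $\ln(1/\gamma)\ge\sigma_2^2/(\sigma_1\sigma_3)$.

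For the Hessian tracker, put $u_2=\sigma_2\gamma/(\sigma_3\epsilon)$. Then

$$\frac{\sigma_2^2}{\sigma_3^2s^2}=\max\Big\{\frac{\sigma_2^2}{\gamma^2},\frac{L_1u_2^2}\gamma\Big\},$$

so $1+J^2\le C(\ln^2(1/\gamma)+u_2)$. The term is at most $C\kappa_2\Delta\sigma_3^2\gamma^{-3}(\ln^2(1/\gamma)+u_2)\le CU$. ∎

### A.4 Proof of Lemma 5.3

A gradient step changes $F$ by at most

$$-a\|\nabla F(x_t)\|+2a\|g_t-\nabla F(x_t)\|+L_1a^2/2 .$$

By Lemma 5.2, this has expectation at most $-h\,\mathbb E\|\nabla F(x_t)\|/\epsilon+\frac{25}2h$.

For a curvature step, averaging over the sign cancels the Taylor terms of orders one and three. The choice of $v_t$ gives $v_t^\top\nabla^2F(x_t)v_t\le-\nu(x_t)+2\|E_t\|$. The expected change is therefore at most

$$\frac{s^2}2\big(-\mathbb E\nu(x_t)+2\gamma\big)+\frac{L_3s^4}{24}\le-\frac h{2\gamma}\mathbb E\nu(x_t)+\frac32h,$$

where we used $L_3s^2\le12\gamma$. Averaging the two cases gives

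$$\mathbb EF(x_{t+1})-\mathbb EF(x_t)\le-\frac h4\,\mathbb E\Big[\frac{\|\nabla F(x_t)\|}\epsilon+\frac{\nu(x_t)}\gamma\Big]+7h .$$

Summing over $t<T$ and using $hT\ge\Delta$ proves the lemma. ∎

### A.5 Proof of Lemma 5.4

*Initial gap.* We have $F(0)=0$ and $|G_k|\le\sup|\phi|$. This supremum is at most $8\epsilon\ell$ in Instance I and $16\gamma\lambda\ell$ in the others. Hence $|G|\le\Delta$ and $F\ge-\Delta$.

*Smoothness.* Put $A=\epsilon\delta$ in I, and $A=\gamma\delta^2$ in II and III. In every instance $\delta\le\ell$, and in II and III we have $\delta\le\lambda\le\ell$. The product rule gives $|\phi_0^{(i)}|\le CA\delta^{-i}$ for $0\le i\le p+1$, and the same bound on $|\phi^{(i)}|$ for $2\le i\le p+1$.

The map $m\mapsto\omega(\ln(1+m)/\ln(1+M))$ has derivatives bounded on $[0,\infty)$, uniformly in $M\ge1$. So each partial derivative of $\Gamma_k$ of order $i$ is at most $C\ell^{-i}$ in absolute value. For $2\le q\le p+1$, each partial derivative of $G_k$ of order $q$ is then at most $CA\delta^{-q}$.

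Let $u$ be a unit vector, and let $u_{(k)}$ be its restriction to the at most $M+1$ variables of $G_k$. Each variable occurs in at most $M+1$ summands, so

$$|\nabla^qG[u,\dots,u]|\le CA\delta^{-q}\sum_k\|u_{(k)}\|_1^q\le CA\delta^{-q}(M+1)^{q/2+1}\le CA\delta^{-2p}\le C\sqrt{c_0}.$$

Here we used $M\le\delta^{-1/2}$ and $3(p+1)/2\le2p$.

We also have $|G|+\|\nabla G\|\le P$, and every derivative of $\chi$ of order $1,\dots,p+1$ has norm at most $C/R$. Thus

$$\|\nabla^qF\|\le C\sqrt{c_0}+P/R+\epsilon\gamma\le L_{q-1}\qquad(2\le q\le p+1).$$

*Location of SOSPs.* If $\|x\|\ge R$, then $\|\nabla F(x)\|\ge\epsilon\gamma R-P>\epsilon$.

Now suppose $\|x\|<R$ and $j_n\notin I(x)$, and write $y_k=x_{j_k}$. Since $|y_n|\le\tau<\ell$, there is a first index $k$ with $|y_k|<\ell$. For this index, $m_k=0$ and $\Gamma_k=1$. The only other summands that depend on $y_k$ are $G_{k+1},\dots,G_{k+M}$, and they depend on it through their factors $\Gamma$. Hence

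$$|\partial_{j_k}F(x)-\phi'(y_k)|\le\frac{CMA}\ell+\epsilon\gamma\ell,\qquad|\partial^2_{j_k}F(x)-\phi''(y_k)|\le\frac{CMA}{\ell^2}+\epsilon\gamma .$$

There are three cases.

- In Instance I, $|\phi'(y_k)|=4\epsilon$ and the first error is at most $\epsilon$.
- In II or III with $|y_k|\le\lambda$, we have $\phi''(y_k)=-4\gamma$. The second error is at most $\gamma$, because $M\delta^2/\ell^2\to0$ as $\gamma\to0$.
- In II with $\lambda<|y_k|<\ell$, we have $\lambda=\epsilon/\gamma$ and $|\phi'(y_k)|\ge4\epsilon$. The first error is at most $\epsilon$, because $A\le\epsilon\delta$.

In each case $x$ is not an $(\epsilon,\gamma)$-SOSP. ∎

### A.6 Proof of Lemma 5.5

*(a)* In Instance II, only $w_{k_0+1}$ can be nonzero, and $\|\nabla^{q-2}w_{k_0+1}\|\le C\ell^{2-q}$. The definition of $\ell_2$ gives $\ell^{2-q}/\sigma_q\le1/\sigma_2$. So we may take $b_{k_0+1}=\Lambda$ and all later $b_k=0$.

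In Instance III, write $k=k_0+r$ and $J_M=\ln(1+M)$. For $r\ge1$, put

$$a_r=\sum_{\max\{1,k_0+r-M\}\le i\le k_0}\omega(x_{j_i}/\ell)^2 .$$

This sequence is nonincreasing and vanishes for $r>M$.

For $r\le M$, the count in the definition of $w_k$ is $m_k=r-1+a_r$. Because its summands are squares, $\|\nabla m_k\|^2\le Ca_r/\ell^2$. The chain rule gives

$$\|\nabla w_k(x)\|^2\le\frac C{J_M^2\ell^2}\cdot\frac{a_r}{(r+a_r)^2}+\frac C{R^2}.$$

Let $r_*$ be the least $r\ge1$ with $a_r\le r$. If $r<r_*$, then $a_r\ge a_{r_*-1}>r_*-1$, so $r+a_r\ge r_*$. If $r\ge r_*$, then $a_r\le r_*$. In both cases

$$\frac{a_r}{(r+a_r)^2}\le\frac{r_*}{\max\{r,r_*\}^2}.$$

The right side is nonincreasing in $r$, and its sum over $r\ge1$ is at most $2$. Since $|w_k|\le1$ and $p=3$, we may take

$$b_{k_0+r}=C\gamma^2\left[\Big(\frac1{\sigma_2^2}+\frac1{R^2\sigma_3^2}\Big)\mathbf 1\{r\le M\}+\frac1{\sigma_3^2J_M^2\ell^2}\cdot\frac{r_*}{\max\{r,r_*\}^2}\right].$$

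We have $MJ_M^2\ell^2\le\sqrt\delta\,J_M^2\to0$ as $\gamma\to0$. Hence $\sum_kb_k\le C\gamma^2/(\sigma_3^2J_M^2\ell^2)$. Finally, $J_M\ge\frac1{24}\ln(1/\gamma)$.

In both instances $\Lambda\le1$ for small $c_0$, so the $\mu_{k,q}$ are valid means for signs.

*(b)* The estimate (2) is unbiased. By (3), $\|S_q\|\le\sigma_q/4$. With $V_q=\nabla^qF_{\rm hid}(x)-\mathbb ES_q$, the root mean square error is therefore at most $\sigma_q/2+\|V_q\|/\sqrt\rho$. It suffices to show $\|V_q\|/\sqrt\rho\le\sigma_q/2$.

If $\|x\|>2R$, then $V_q=0$. Otherwise $|x_{j_k}|\le\tau$ for all $k>k_0$.

In Instance I, $F_{\rm hid}$ has at most one nonzero summand. So $|V_0|\le4\epsilon\tau$, and $\|V_q\|\le C\epsilon\ell^{1-q}\le C\epsilon\sigma_q/\sigma_1$ for $q\ge1$. The choice of $\rho$ gives the claim.

In Instances II and III,

$$F_{\rm hid}(x+u)=-2\gamma\sum_{k>k_0}w_k(x+u)\,u_{j_k}^2-2\gamma\sum_{k>k_0}w_k(x+u)\big(x_{j_k}^2+2x_{j_k}u_{j_k}\big).$$

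The $q$-th derivative of the first sum at zero vanishes for $q\le1$. For $q\ge2$, it is the form

$$u\mapsto-2\gamma\,q(q-1)\sum_{k>k_0}\nabla^{q-2}w_k(x)[u,\dots,u]\,u_{j_k}^2,$$

which is exactly $\mathbb ES_q$. Thus $V_q$ is the $q$-th derivative of the second sum at zero, and $\|V_q\|\le P\tau$. It follows that $\|V_q\|/\sqrt\rho\le PD^{-1/16}\le\sigma_q/2$. ∎

### A.7 Proof of Lemma 5.6

Fix the algorithm's random seed, and regard its output as a final query $x_{N+1}$. We define a simulated run with a nondecreasing counter $c_t$ of *disclosed* links, which is zero initially.

At query $x_t$, the simulation computes

$$k_t=\max\big(\{0\}\cup\{k\le c_{t-1}:j_k\in I(x_t)\}\big).$$

It responds by (2) with $k_0=k_t$, except that it omits the last term of (2) in Instances II and III. It then updates the counter as specified below. In the simulated run, define

$$\mathcal E_{t,k}=\{c_{t-1}<k\ \text{ and }\ j_k\in I(x_t)\}.$$

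Couple the two runs using the same hidden coordinates and the same underlying randomness. If no $\mathcal E_{t,k}$ occurs, then $k_t=k(x_t)$ at every step. The runs then coincide, provided in II and III that every Bernoulli variable $\xi_t$ is zero. If also $c_N<n$, then $j_n\notin I(x_{N+1})$.

*Instance I.* Set $c_t=\min\{n,c_{t-1}+\xi_t\}$. Since $M=1$, response $t$ uses only $j_1,\dots,j_{c_t}$. Given the Bernoulli variables, $x_t$ is therefore independent of $j_k$ for $k>c_{t-1}$. By (1), $\mathbb P(\mathcal E_{t,k})\le4D^{-5/8}$.

Markov's inequality gives $\mathbb P(c_N=n)\le N\rho/n\le1/10$. The total exceptional probability is at most $1/10+4(N+1)nD^{-5/8}\le1/5$.

*Instances II and III.* Let $b_{t,k}$ be the sequence of Lemma 5.5(a) at step $t$. For $k>c_{t-1}$, define the load $B_{t,k}=\sum_{i\le t}b_{i,k}$. Let $c_t$ be the largest such $k$ with $B_{t,k}>\frac18\ln D$, and let $c_t=c_{t-1}$ if there is none.

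The loads are nonincreasing in $k$, so every link has load above $\frac18\ln D$ when it is disclosed. Each query adds total load at most $\Lambda$. Consequently

$$c_N\le8N\Lambda/\ln D<n .$$

Fix $t$ and $k$. Let $\mathbb P_0$ be the law of the simulation when all signs in block $k$ are drawn with mean zero. Under $\mathbb P_0$, the run does not use $j_k$ until link $k$ is disclosed. By (1),

$$\mathbb P_0(\mathcal E_{t,k})\le4D^{-5/8}.$$

Include all hidden coordinates and all signs in the history. The likelihood ratio of the first $t-1$ steps is

$$W=\frac{d\mathbb P}{d\mathbb P_0}=\prod_{i<t}\prod_{q=2}^p\big(1+\mu^{(i)}_{k,q}\,\zeta^{(i)}_{q,j_k}\big),$$

where $\mu^{(i)}_{k,q}=0$ if $k\le k_i$. Each mean is determined before its sign is drawn. Conditioning step by step gives

$$\mathbb E_0\Big[W^2\Big/\prod_{i<t}\prod_q\big(1+(\mu^{(i)}_{k,q})^2\big)\Big]=1 .$$

On $\{c_{t-1}<k\}$, the denominator is at most $\exp(B_{t-1,k})\le D^{1/8}$. The Cauchy–Schwarz inequality now gives

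$$\mathbb P(\mathcal E_{t,k})\le\big(\mathbb E_0[W^2\,\mathbf 1\{c_{t-1}<k\}]\big)^{1/2}\,\mathbb P_0(\mathcal E_{t,k})^{1/2}\le2D^{-1/4}.$$

The probability that some $\xi_t$ equals one is at most $N\tau$. Since $N\le P\ln D$ and $n\le P$, the total exceptional probability is at most $2(N+1)nD^{-1/4}+ND^{-1/8}\le1/5$. ∎
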